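# Overparameterized Nonlinear Learning at the Interpolation Threshold: One Parameter per Sample Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for overparameterized least squares usually keep the Jacobian well conditioned near the initialization, and pay for this with a large excess of parameters over samples. We show that curvature along the kernel of the Jacobian can replace this requirement, and we use it to reach the exact interpolation threshold of low-rank regression. Suppose a $d\times r$ factor is fitted to $n\le(1-\epsilon)dr$ labels with Gaussian features. For all ranks up to $c(\epsilon)d$, with high probability and for all labels at once, the loss has no spurious local minima and gradient descent reaches zero loss from almost every initialization. For fixed rank and labels, gradient descent with a bounded number of small random perturbations (1) converges at a geometric rate independent of $d$, (2) reaches a global optimum whose distance from the initialization is within a constant factor of the smallest possible, and (3) follows a path whose length obeys the same bound. When $n>dr$, almost surely no interpolating factor exists. The proofs rest on a scale-free analysis of saddle escape, a lemma showing that one random step repairs a singular Jacobian, and a covering bound for the kernels of a linear family of matrices.

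## 1 Introduction

### 1.1 Motivation

Fitting a model with $p$ parameters to $n$ labels leads to the nonlinear least-squares problem
$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta):=\tfrac12\|f(\theta)-y\|^2,\qquad f:\mathbb R^p\to\mathbb R^n. \tag{1.1}$$
Oymak and Soltanolkotabi [1] identified three properties of gradient descent for $p>n$. It converges geometrically to a global optimum. That optimum is nearly the closest one to the initialization. The path leading to it is not much longer than a straight line. Their proof needs the Jacobian of $f$ to be well conditioned on a ball that contains the whole path.

One of their applications is low-rank regression, where the parameter is a $d\times r$ matrix $\Theta$. They prove convergence for $n\le cdr$ with a small constant $c$ [1, Theorem 4.2]. They also note that arbitrary labels cannot be fitted once $n>dr$, and describe this as a phase transition. Do the three properties persist all the way to that transition?

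Improving the constants in their argument cannot answer this. When $n=(1-\epsilon)dr$, the Jacobian at their initialization $\Theta_0$ has condition number of order $1/\epsilon$. The required ball then has radius of order $\|\Theta_0\|_F/\epsilon$, so it contains the origin, where the Jacobian is zero. Nor is a positive answer automatic. For related random polynomial systems on the sphere, there is a range of $n/p$ in which solutions exist but no Lipschitz algorithm finds them [12, 14].

We show that low-rank regression has no such range, and that a few small perturbations are enough to retain all three properties.

### 1.2 Insights from a single quadratic equation

Take $n=1$ and $f(\theta)=\frac12\theta^TS\theta$, where half of the eigenvalues of $S$ equal $1$ and half equal $-1$. Start at the origin, where the Jacobian vanishes. A move of length $\sqrt{2|y|}$ along an eigenvector of the correct sign solves the equation.

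> **Key observation I:** Curvature removes a misfit $\rho$ within distance of order $\sqrt\rho$, even at a singular point.

Half of all directions have the correct sign, so a random vector places a constant share of its length on them.

> **Key observation II:** If a constant fraction of directions descend, a random perturbation finds them at a cost independent of $p$.

Finally, $S$ has trace zero. A random step of length $\ell$ changes $f$ by only $O(\ell^2/\sqrt p)$, but it raises the norm of the Jacobian to $\ell$.

> **Key observation III:** If the curvature is balanced, a random step repairs the Jacobian while barely changing the misfit.

We show that these observations survive when there are almost as many equations as unknowns.

### 1.3 Contributions

- We prove a convergence theorem for (1.1) that assumes no lower bound on the Jacobian. It trades distance from the initialization against the square root of the misfit (Theorem 2.1).
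- We give conditions under which one further perturbation yields geometric convergence at a dimension-free rate (Theorem 2.2).
- We verify these conditions for low-rank regression with $n\le(1-\epsilon)dr$, for any $\epsilon>0$ (Theorems 3.1 and 3.2). The constant $1$ is optimal (Theorem 3.3).

## 2 Convergence Analysis without a Jacobian Lower Bound

Let $f$ be twice continuously differentiable, with Jacobian $J(\theta)$ and $n\le p$. Write $\mathbf r(\theta)=f(\theta)-y$ for the residual, and call $\|\mathbf r(\theta)\|$ the misfit. For $u\in\mathbb R^n$ put $S_u(\theta)=\sum_iu_i\nabla^2f_i(\theta)$, so that
$$\nabla\mathcal L=J^T\mathbf r,\qquad \nabla^2\mathcal L=J^TJ+S_{\mathbf r}.$$
Let $\Pi(\theta)$ be the orthogonal projector onto $\ker J(\theta)$.

Fix an initialization $\theta_0$ and a positive number $\rho_0\ge\|\mathbf r(\theta_0)\|$. Our results involve a smoothness parameter $L>0$, a curvature parameter $\kappa\in(0,1]$, and a noise level $\nu\in(0,1]$ that may be chosen freely. For absolute constants $C_1,C_2$ (large) and $c_1$ (small), set
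$$m=\Big\lceil \frac{C_1}{\kappa}\log\frac{2}{\kappa\nu}\Big\rceil,\qquad a=\frac{c_1\kappa^2}{m^3},\qquad K=\frac{C_2\sqrt m}{a},\qquad R=K\sqrt{\frac{\rho_0}{L}}.$$
The assumptions concern the ball $\mathcal D=\mathcal B(\theta_0,R)$.

**Assumption 1 (Smoothness).** For some $\beta\ge LR$, all $\theta,\theta'\in\mathcal D$ and all unit vectors $u$,
$$\|J(\theta)\|\le\beta,\qquad \|S_u(\theta)\|\le L,\qquad \|S_u(\theta)-S_u(\theta')\|\le\sqrt{L^3/\rho_0}\,\|\theta-\theta'\|.$$

**Assumption 2 (Kernel curvature).** For all $\theta\in\mathcal D$ and all unit vectors $u$, the matrix $\Pi(\theta)S_u(\theta)\Pi(\theta)$ has at least $\kappa p$ eigenvalues that are at most $-\kappa L$.

The algorithm is gradient descent with step size $\eta=1/(4\beta^2)$, perturbed on a schedule fixed in advance. Put $\rho_k=(1-a)^k\rho_0$ and $h_k=\lceil 1/(\eta L\rho_k)\rceil$.

> **Epoch $k=0,1,\dots$** Add an independent $\mathcal N\big(0,\frac{\nu a\rho_k}{Lp}I_p\big)$ vector to the iterate. Then take $mh_k$ gradient steps.

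The expected squared norms of these perturbations sum to at most $\nu\rho_0/L$. Path lengths below include the perturbations. Write $\Lambda=\log\big(\beta^2/(L\rho_0)\big)\ge1$.

**Theorem 2.1.** Suppose Assumptions 1 and 2 hold, and let $\theta^{(k)}$ be the iterate after $k$ epochs. For every $N$, with probability at least $1-2Ne^{-\kappa p/32}$, all $k\le N$ obey
$$\|\mathbf r(\theta^{(k)})\|\le\rho_k,\qquad \frac{4\sqrt L}{K}\|\theta^{(k)}-\theta_0\|+\sqrt{\rho_k}\le\sqrt{\rho_0}. \tag{2.1}$$
On this event, the first $N$ epochs stay in $\mathcal B(\theta_0,R/4)$ and have path length at most $CR\Lambda$. They use at most $8m\beta^2/(aL\rho_N)$ gradient steps.

**The path is short.** The bound on its length does not depend on the target misfit $\rho_N$, even though the Jacobian may be singular along the way. The scale $\sqrt{\rho_0/L}$ is the right one. If $J(\theta_0)=0$ and the initial misfit is $\rho_0$, Taylor's formula shows that no global optimum is closer than $\sqrt{2\rho_0/L}$.

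**The noise can be very small.** The constants depend only polylogarithmically on $1/\nu$, and the iteration count contains no factor $\log p$.

Theorem 2.1 gives a misfit of order $1/\tau$ after $\tau$ iterations. A geometric rate needs one more assumption. Put $\gamma=c_2\kappa^3$ for a small absolute constant $c_2$.

**Assumption 3 (Balance and bulk spectrum).**

(a) For all $\theta\in\mathcal D$ and all unit vectors $u$, $\ |\operatorname{tr}(\Pi(\theta)S_u(\theta))|\le\gamma Lp$.

(b) There is $0<\alpha\le\sqrt{\nu L\rho_0}$ such that, at every $\theta\in\mathcal D$ with misfit at most $\alpha^2/L$, at most $\gamma^2p$ of the $n$ singular values of $J(\theta)$ are smaller than $\alpha$.

Part (b) still allows the Jacobian to have corank proportional to $p$ at a solution.

**Theorem 2.2.** Suppose Assumptions 1–3 hold, and let $N$ be the least integer with $\rho_N\le\gamma^3\alpha^2/L$. Run $N$ epochs, add one $\mathcal N\big(0,\frac{\gamma^2\alpha^2}{L^2p}I_p\big)$ vector, and run unperturbed gradient descent from then on. With probability at least $1-CNe^{-\gamma^2p}$, the iterates stay in $\mathcal D$ and obey
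$$\|\mathbf r(\theta_\tau)\|^2\le\Big(1-\frac{\gamma^3\alpha^2}{\beta^2}\Big)^{\tau-\tau_0}\rho_0^2\quad\text{for }\tau\ge\tau_0:=\frac{Cm\beta^2}{a\gamma^3\alpha^2},$$
$$\sum_{\tau=0}^\infty\|\theta_{\tau+1}-\theta_\tau\|\le CR\Lambda .$$

## 3 Case study: low-rank regression

Let $X_1,\dots,X_n\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1)$ entries, and consider (1.1) with
$$f_i(\Theta)=\frac{1}{\sqrt{2d}}\langle X_i,\Theta\Theta^T\rangle,\qquad \Theta\in\mathbb R^{d\times r},\qquad p=dr. \tag{3.1}$$
This is the model of [1, Section 4.2]. The factor $1/\sqrt{2d}$ only rescales the labels and the step size.

**Theorem 3.1 (All labels, all small ranks).** Let $0<\epsilon\le1/2$ and suppose
$$n\le(1-\epsilon)dr,\qquad r\le c\,\epsilon^7d .$$
With probability at least $1-3e^{-dr}$, the following hold simultaneously for all $y\in\mathbb R^n$.

(a) Wherever the loss is positive, its Hessian has at least $\epsilon^2dr/300$ negative eigenvalues. In particular, every local minimum has zero loss.

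(b) For every $R_0>0$ there is $\eta_0>0$, depending on $R_0$ and the data, with the following property. For each $\eta\le\eta_0$, unperturbed gradient descent converges to a point of zero loss from Lebesgue-almost every $\Theta_0$ with $\|\Theta_0\|_F\le R_0$. In particular, $f$ is surjective.

(c) Assumptions 1 and 2 hold for every $\Theta_0$, with $L=C\sqrt r$, $\kappa=\epsilon^2/(300L)$ and any $\beta\ge L(\|\Theta_0\|_F+R)$.

To see what (c) gives, take $\nu=1$ and $\rho_0=\|y\|+L\|\Theta_0\|_F^2$. From any initialization, Theorem 2.1 then reduces the misfit to $\lambda\rho_0$ in $\mathrm{poly}(r/\epsilon)/\lambda$ steps.

**Theorem 3.2 (The three properties up to the threshold).** Fix $r\ge1$, $\epsilon\in(0,1/2]$, $\nu\in(0,1]$ and $A\ge1$. There is a constant $C_*$, depending only on these four numbers, such that the following holds for all $d\ge C_*$ and $n\le(1-\epsilon)dr$.

Let $y\ne0$ and $\Theta_0$ be chosen independently of the features, with $\|\Theta_0\|_F^2\le A\|y\|$. The parameters of the algorithm in Theorem 2.2 can be set from $r,\epsilon,\nu,A,\|y\|$ so that it uses at most $C_*$ perturbations, whose expected squared norms sum to at most $\nu\|y\|$. With probability at least $1-C_*e^{-d/C_*}$, its iterates converge to a point $\Theta_\infty$ and obey
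$$\|f(\Theta_\tau)-y\|^2\le C_*\Big(1-\frac1{C_*}\Big)^\tau\|y\|^2\qquad\text{for all }\tau,$$
$$\|\Theta_\infty-\Theta_0\|_F\le\sum_{\tau=0}^\infty\|\Theta_{\tau+1}-\Theta_\tau\|_F\le C_*\|\Theta^*-\Theta_0\|_F .$$
Here $\Theta^*$ is a global optimum closest to $\Theta_0$.

The initialization of [1] is allowed, with $A=4\sqrt{2dr/n}$. So is $\Theta_0=0$, where the Jacobian vanishes. The sample size in both theorems is optimal, by the parameter count already noted in [1].

**Theorem 3.3.** If $n>dr$ and $y\neq0$ is fixed, then almost surely $f(\Theta)=y$ has no solution.

## 4 Prior Art

**Overparameterized least squares.** The framework and the three properties come from [1]. We use its misfit–distance potential for the last stage of convergence. Later work on lazy training reduces the overparameterization needed for neural networks, and also rests on a lower bound for the Jacobian [2, 3, 4].

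**Low-rank factorization.** General landscape guarantees for the Burer–Monteiro method [5] require $r(r+1)/2>n$ [6, 7]. For semidefinite programs with arbitrary linear costs, a rank of this order is necessary [8]. Guarantees at smaller rank typically assume labels generated by a low-rank matrix, with enough samples to identify it [9, 10]. For arbitrary labels in (3.1), the best results we know are $r\gtrsim\sqrt{2n}$ for a global statement and $r\ge Cn/d$ for a local one [1]. Theorem 3.1 is global and needs only $r\ge(1+o(1))n/d$ when $r=o(d)$.

**Random equations.** Barvinok and Rudelson [11] prove solvability of order $\sqrt d$ random quadratic equations in $d$ unknowns. The closest work to ours is by Montanari and Subag [12, 13]. In [13] they solve $d-O(\sqrt{d\log d})$ homogeneous Gaussian equations in polynomial time by Hessian descent. Up to a rotation of the labels, this is essentially the case $r=1$ of our problem, and their window is narrower than ours. The idea of obtaining negative curvature uniformly from random matrix estimates is theirs.

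Our results add two things. First, they treat rank $r$, where the curvature matrix has size $dr$ but only about $d^2$ independent entries, and where $\Theta$ can be arbitrarily ill conditioned. Second, they analyze gradient descent itself, with a dimension-free rate and path length.

**Saddle points.** Gradient descent avoids strict saddles from almost every start [15], but may take exponentially long to do so [16]. Jin et al. [17] show that perturbations remove this problem at a cost polylogarithmic in the dimension. We borrow their device of coupling two runs. Sellke [18] uses a macroscopic number of unstable directions to obtain dimension-free progress for Langevin dynamics in spin glasses. Our analysis also has to be uniform as the misfit tends to zero, since this is what bounds the path length.

**Other borrowed ideas.** Index conditions on the kernel of a Jacobian are classical in second-order open mapping theorems [19, Chapter 20]. Lemma 6.1 is a form of the monotonicity used for Landweber iteration [20]. Lemma A.1 combines a dimension count as in [21] with a tensor power argument as in [22].

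## 5 Discussion and future directions

In low-rank regression with $r=o(d)$, existence of solutions, absence of spurious minima and success of gradient descent all have the same threshold, $n=(1+o(1))dr$. For fixed rank, the three properties of [1] hold up to this threshold once a few perturbations are allowed.

Several questions remain open. For unperturbed gradient descent we prove convergence but no rate. The geometric rate requires fixed rank and labels independent of the features, and its constant is large. Finally, Theorems 2.1 and 2.2 apply to general smooth models, but we have not verified their assumptions for neural networks.

## 6 Proofs

### 6.1 Notations and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_V$ for the projector onto a subspace $V$. The letters $C,c$ denote absolute constants that may change from line to line. We use four standard facts [23].

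- **(F1)** If a set has standard Gaussian measure at least $1/2$, a standard Gaussian vector is farther than $x$ from it with probability at most $e^{-x^2/2}$. A $1$-Lipschitz function of this vector has variance at most $1$, and exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- **(F2)** Let $\xi\sim\mathcal N(0,I_p/p)$, let $M$ be symmetric with $\|M\|\le1$, and let $0<x\le1$. Then $|\xi^TM\xi-\operatorname{tr}M/p|\le Cx$ except with probability $2e^{-4x^2p}$.
- **(F3)** An $n_1\times n_2$ standard Gaussian matrix with $n_1\geq n_2$ has $\sigma_{\min}\ge\sqrt{n_1}-\sqrt{n_2}-x$ except with probability $e^{-x^2/2}$.
- **(F4)** The sorted singular values of two matrices differ in $\ell_2$ by at most their Frobenius distance. The same holds for the sorted eigenvalues of symmetric matrices.

**Descent.** On $\mathcal D$ we have $\|\mathbf r\|\le\rho_0+\beta R\le2\beta R$. Hence $\|\nabla^2\mathcal L\|\le3\beta^2$ and $\eta\|\nabla\mathcal L\|\le R/2$ there. Write $x_t$ for the iterates of an unperturbed run, with residuals $\mathbf r_t$ and Jacobians $J_t$. A step that starts in $\mathcal B(\theta_0,R/2)$ stays in $\mathcal D$, and so satisfies
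$$\|\mathbf r_{t+1}\|^2\le\|\mathbf r_t\|^2-\eta\|\nabla\mathcal L(x_t)\|^2. \tag{6.1}$$
The distance estimates in Sections 6.2 and 6.3 are therefore valid up to and including the first iterate outside $\mathcal B(\theta_0,R/2)$. They show that no such iterate exists.

By Cauchy–Schwarz, (6.1) gives
$$\sum_{s=t}^{t'-1}\|x_{s+1}-x_s\|\le\sqrt{\eta(t'-t)\big(\|\mathbf r_t\|^2-\|\mathbf r_{t'}\|^2\big)}. \tag{6.2}$$
If $\sigma_{\min}(J_t)\ge\mu$, then $\|\nabla\mathcal L(x_t)\|\ge\mu\|\mathbf r_t\|$, and (6.1) gives the two inequalities underlying [1]:
$$\|\mathbf r_{t+1}\|^2\le(1-\eta\mu^2)\|\mathbf r_t\|^2,\qquad \|x_{t+1}-x_t\|\le\frac2\mu\big(\|\mathbf r_t\|-\|\mathbf r_{t+1}\|\big). \tag{6.3}$$

**Changing units.** Given $\ell>0$, measure $\theta$ in units of $\ell$, and $f,y$ in units of $L\ell^2$. The step size becomes $\eta L^2\ell^2$ and the Jacobian is divided by $L\ell$, so $\eta\beta^2=1/4$ is unchanged. The bound on $\|S_u\|$ becomes $1$, and the Lipschitz constant of $S_u$ becomes $\ell\sqrt{L/\rho_0}$. We call this *working at scale $\ell$*.

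The following lemma says that the iterates do not move away from a reference point until they fit the labels about as well as it does.

**Lemma 6.1.** Work at any scale. Let $z\in\mathcal D$ and $\Delta_t=x_t-z$. Then
$$\|\mathbf r_t-J_t\Delta_t-\mathbf r(z)\|\le\tfrac12\|\Delta_t\|^2, \tag{6.4}$$
$$\|\Delta_{t+1}\|^2+\eta\|J_t\Delta_t\|^2\le\|\Delta_t\|^2+\eta\Big[\big(\|\mathbf r(z)\|+\tfrac12\|\Delta_t\|^2\big)^2-\|\mathbf r_{t+1}\|^2\Big]. \tag{6.5}$$
Suppose also that $\|\Delta_0\|\le D$ and $b\ge\|\mathbf r(z)\|+D^2/2$. Then for $t\ge1$:

1. $\|\mathbf r_t\|^2\le b^2+D^2/(\eta t)$.
2. If $\|\mathbf r_s\|>b$ for $1\le s<t$, then $\|\Delta_t\|^2\le D^2+\eta(b^2-\|\mathbf r_t\|^2)$.
3. The first $t$ steps have total length at most $C\big(b\sqrt{\eta t}+D\log(2t)\big)$.

*Proof.* Inequality (6.4) is Taylor's formula at $x_t$. For (6.5), expand $\|\Delta_t-\eta\nabla\mathcal L(x_t)\|^2$, bound the quadratic term by (6.1), and use (6.4) in the identity
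$$2\langle\nabla\mathcal L(x_t),\Delta_t\rangle=\|\mathbf r_t\|^2+\|J_t\Delta_t\|^2-\|\mathbf r_t-J_t\Delta_t\|^2 .$$
If $\|\mathbf r_s\|>b$ for $1\le s<t$, induction on (6.5) gives
$$\|\Delta_t\|^2\le D^2-\eta\sum_{s=1}^t(\|\mathbf r_s\|^2-b^2).$$
This proves part 2. It also proves part 1, because the misfit is nonincreasing.

For part 3, the first step has length at most $\sqrt\eta\|\mathbf r_0\|\le\sqrt\eta\,b+D$. By (6.2) and part 1, the steps with $2^j\le s<2^{j+1}$ have total length at most $b\sqrt{\eta2^j}+D$. Sum over $j$. ∎

### 6.2 Short path proof (Proof of Theorem 2.1)

Consider epoch $k$, and suppose its starting point $\theta_*=\theta^{(k)}$ satisfies (2.1). Work at scale $\sqrt{\rho_k/L}$. Then $\|\mathbf r_*\|\le1$, $\eta\le1$, and $S_u$ is $1$-Lipschitz. With $h=h_k$ we have $1\le\eta h\le2$.

The epoch takes $T=mh$ steps from $x_0=\theta_*+\xi$, where $\xi\sim\mathcal N(0,\nu aI_p/p)$. Except with probability $e^{-p/2}$ we have $\|\xi\|\le2\sqrt a$, which we now assume. Put $\Delta_t=x_t-\theta_*$. Our goal is $\|\mathbf r_T\|\le1-a$.

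**Step I: the epoch stays local.** Apply Lemma 6.1 with $z=\theta_*$, $D=2\sqrt a$ and $b=1+2a$. Part 1 gives $\|\mathbf r_h\|^2\le1+9a$. Let $t_0\in[1,h]$ be the first positive time with $\|\mathbf r_{t_0}\|^2\le1+9a$, and put
$$\Gamma=1+9a-\|\mathbf r_T\|^2\in[0,2].$$
Part 2 gives $\|\Delta_t\|^2\le4a+\Gamma$ for $t\le t_0$. For later times, (6.2) gives $\|x_t-x_{t_0}\|^2\le2m\Gamma$. Hence
$$\|\Delta_t\|\le C\sqrt{a+m\Gamma}\le C\sqrt m\qquad(t\le T). \tag{6.6}$$
By part 3, the epoch has length at most $C(\sqrt m+\log h)$.

**Step II: a stuck run has an almost constant residual.** Call $\xi$ *stuck* if $\|\xi\|\le2\sqrt a$ and $\|\mathbf r_T\|>1-a$. In that case $\Gamma\le11a$, so
$$\|\Delta_t\|\le\delta:=C\sqrt{ma}=C\sqrt{c_1}\,\kappa/m\qquad(t\le T).$$
The bracket in (6.5) is then at most $C\delta^2$. Summing (6.5) over any window of $h$ consecutive steps gives $\sum\eta\|J_t\Delta_t\|^2\le C\delta^2$. By (6.4) and Cauchy–Schwarz,
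$$\sum_{\text{window}}\eta\|\mathbf r_t-\mathbf r_*\|\le C\delta. \tag{6.7}$$
Moreover, part 1 of Lemma 6.1 with $b=\|\mathbf r_*\|+2a$ shows that a stuck $\xi$ can exist only if $\|\mathbf r_*\|\ge1/2$. We assume this from now on.

**Step III: the difference of two stuck runs evolves almost linearly.** Let $x_t,x'_t$ be two stuck runs and $w_t=x_t-x'_t$. Define
$$\bar J_t=\int_0^1J(x'_t+sw_t)\,ds,\qquad B_t=\int_0^1S_{s\mathbf r_t+(1-s)\mathbf r'_t}(x'_t+sw_t)\,ds .$$
Then $\mathbf r_t-\mathbf r'_t=\bar J_tw_t$ and $(J_t-\bar J_t)^T\mathbf r_t+(\bar J_t-J'_t)^T\mathbf r'_t=B_tw_t$. Therefore
$$w_{t+1}=(I-\eta H_t)w_t,\qquad H_t=\bar J_t^T\bar J_t+B_t .$$
Put $B_*=S_{\mathbf r_*}(\theta_*)$, $H=J_*^TJ_*+B_*$ and $E=(I-\eta H)^h$. We have $\|\bar J_t-J_*\|\le\delta$. By (6.7), $\sum\eta\|B_t-B_*\|\le C\delta$ over each window. We claim that
$$\|w_{t+h}-Ew_t\|\le C\delta\|w_t\|\qquad(t+h\le T). \tag{6.8}$$

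The constant here must not depend on $\|J_*\|$, which can be very large at this scale. So we use an energy estimate. Suppose $v_{s+1}=(I-\eta A_s^TA_s-\eta F_s)v_s$ with $\eta\|A_s\|^2\le1$. Then
$$\|v_{s+1}\|^2\le(1+\eta\|F_s\|)^2\|v_s\|^2-\eta\|A_sv_s\|^2 .$$
If $\sum_{s<h}\eta\|F_s\|\le C$, it follows that
$$\max_{s\le h}\|v_s\|^2+\sum_{s<h}\eta\|A_sv_s\|^2\le C\|v_0\|^2. \tag{6.9}$$
This applies to $w_{t+s}$. It also applies to $q_s=(I-\eta H)^sq$ for any unit vector $q$, so in particular $\|E\|\le C$. Now
$$\langle q,w_{t+h}-Ew_t\rangle=-\eta\sum_{s<h}\langle q_{h-1-s},(H_{t+s}-H)w_{t+s}\rangle,$$
and $H_t-H=(\bar J_t-J_*)^T\bar J_t+J_*^T(\bar J_t-J_*)+(B_t-B_*)$. The $s$-th inner product is thus at most
$$\delta\|q_{h-1-s}\|\,\|\bar J_{t+s}w_{t+s}\|+\delta\|J_*q_{h-1-s}\|\,\|w_{t+s}\|+\|B_{t+s}-B_*\|\,\|q_{h-1-s}\|\,\|w_{t+s}\|$$
in absolute value. Cauchy–Schwarz and (6.9) give (6.8).

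**Step IV: the stuck set is thin.** By Assumption 2, $v^THv\le-\frac\kappa2\|v\|^2$ on a subspace of $\ker J_*$ of dimension at least $\kappa p$. So the eigenvectors of $H$ with eigenvalue at most $-\kappa/2$ span a space $V$ with $\dim V\ge\kappa p$.

Suppose $\xi\ne\xi'$ are both stuck and $w_0=\xi-\xi'\in V$. Put $g_j=\|Ew_{jh}\|/\|w_{jh}\|$, so that $g_0\ge1+\kappa/2$. Since $E$ is symmetric, $\|E^2w\|\,\|w\|\ge\|Ew\|^2$. As long as $g_j\ge1$, (6.8) therefore gives
$$\|w_{(j+1)h}\|\ge(g_j-C\delta)\|w_{jh}\|,\qquad g_{j+1}\ge\frac{g_j^2-C\delta}{g_j+C\delta}\ge g_j-2C\delta .$$
Recall that $m\delta=C\sqrt{c_1}\kappa$. For small $c_1$, the difference thus grows by a factor of at least $1+\kappa/4$ in each of the $m$ windows. Since $\|w_T\|\le2\delta$, for large $C_1$ we obtain
$$\|\xi-\xi'\|\le C\sqrt{ma}\,(1+\kappa/4)^{-m}\le\sqrt{\kappa\nu a}. \tag{6.10}$$

Now let $\xi,\xi'$ be copies of the perturbation that share their $V^\perp$ component and have independent $V$ components. Then $\|\xi-\xi'\|^2$ is distributed as $(2\nu a/p)\chi^2_{\dim V}$. So (6.10) has probability at most $e^{-\kappa p/16}$. By Jensen's inequality,
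$$\mathbb P(\xi\text{ stuck})^2\le\mathbb P(\xi\text{ and }\xi'\text{ stuck})\le e^{-\kappa p/16}.$$

**Putting the epochs together.** Conditionally on the past, epoch $k$ ends with misfit at most $\rho_{k+1}$, except with probability $2e^{-\kappa p/32}$. Return to the original units. By (6.6), for large $C_2$ the epoch stays within distance
$$C\sqrt{m\rho_k/L}\le\frac{K}{4\sqrt L}\big(\sqrt{\rho_k}-\sqrt{\rho_{k+1}}\big)$$
of its starting point. By induction, this proves (2.1) and the confinement to $\mathcal B(\theta_0,R/4)$.

Since $\log h_k\le C\Lambda+2ak$, the total length is at most
$$C\sum_{k\ge0}\sqrt{\rho_k/L}\,\big(\sqrt m+\Lambda+ak\big)\le CR\Lambda .$$
The number of gradient steps is at most $\sum_{k<N}2m/(\eta L\rho_k)\le8m\beta^2/(aL\rho_N)$. ∎

### 6.3 Geometric convergence proof (Proof of Theorem 2.2)

Condition on the event of Theorem 2.1. Put $\theta_*=\theta^{(N)}$ and work at scale $\ell=\gamma\alpha/L\le\gamma\sqrt{\rho_0/L}$. At this scale:

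- $\|\mathbf r_*\|\le\gamma$, $\eta\le\gamma^2$, and $S_u$ is $\gamma$-Lipschitz;
- at most $\gamma^2p$ singular values of $J_*$ are below $1/\gamma$;
- the run starts at $x_0=\theta_*+\xi$ with $\xi\sim\mathcal N(0,I_p/p)$.

Below, $\Pi$ and $S_u$ are evaluated at $\theta_*$. Let $U\subset\mathbb R^n$ be spanned by the left singular vectors of $J_*$ with singular value below $1/\gamma$. Let $W\subset\mathbb R^p$ be spanned by the right singular vectors with singular value in $(0,1/\gamma)$. Both have dimension at most $\gamma^2p$.

Put $\zeta=\Pi\xi$ and $Q(v)=f(\theta_*+v)-f(\theta_*)-J_*v$. Then $\|Q(v)\|\le\|v\|^2/2$, and $Q$ is $3$-Lipschitz on $\{\|v\|\le3\}$. On that ball, for unit $u$,
$$\big|\langle u,Q(v)\rangle-\tfrac12v^TS_uv\big|\le C\gamma,\qquad \|J(\theta_*+v)^Tu-J_*^Tu-S_uv\|\le C\gamma. \tag{6.11}$$

**Step I: a typical perturbation.** Except with probability $Ce^{-\gamma^2p}$, we have $\|\xi\|\le2$, $\|P_W\xi\|\le3\gamma$, and for all unit $u\in U$,
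$$|\zeta^TS_u\zeta|\le C\gamma,\qquad \|\Pi S_u\zeta\|^2\ge\kappa^3-C\gamma. \tag{6.12}$$
The first two bounds follow from (F1). For (6.12), apply (F2) with $x=\gamma$ to $\Pi S_u\Pi$ and to its square, for $u$ in a $\frac14$-net of the unit sphere of $U$. The net has at most $9^{\gamma^2p}$ points. The two deviations are a linear form and a quadratic form in $u$, so their suprema are at most twice their maxima over the net. Finally, $|\operatorname{tr}\Pi S_u\Pi|\le\gamma p$ by Assumption 3(a), and $\operatorname{tr}(\Pi S_u\Pi)^2\ge\kappa^3p$ by Assumption 2.

**Step II: a well-conditioned approximate solution.** Put $\mu=\kappa^{3/2}/9$. We claim that $\sigma_{\min}(J(\theta_*+\zeta))\ge3\mu$.

Let $u\in\mathbb R^n$ be a unit vector. If $\|J_*^Tu\|\ge3$, then $\|J(\theta_*+\zeta)^Tu\|\ge1$. Otherwise $\|P_{U^\perp}u\|\le3\gamma$. Since $\Pi J_*^T=0$, (6.11) and (6.12) then give
$$\|\Pi J(\theta_*+\zeta)^Tu\|\ge(1-3\gamma)\sqrt{\kappa^3-C\gamma}-C\gamma\ge3\mu .$$
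This proves the claim. Hence $\sigma_{\min}(J)\ge\mu$ on $\mathcal B(\theta_*+\zeta,2\mu)$.

Next put $v=-J_*^{+}P_{U^\perp}Q(\zeta)$, where $J_*^+$ is the pseudoinverse, and let $z=\theta_*+\zeta+v$. Then $\|v\|\le2\gamma$ and
$$\mathbf r(z)=\mathbf r_*+P_UQ(\zeta)+\big(Q(\zeta+v)-Q(\zeta)\big).$$
By (6.11) and (6.12), $\|\mathbf r(z)\|\le C\gamma$.

**Step III: the iterates approach $z$.** Put $\Delta_t=x_t-\theta_*$ and $t_1=\lceil\gamma/\eta\rceil$, so that $\gamma\le\eta t_1\le2\gamma$. While $\|\Delta_t\|\le3$, the bracket in (6.5) with reference point $\theta_*$ is at most $25$. By induction, $\|\Delta_t\|\le3$ for $t\le t_1$ and $\sum_{t<t_1}\eta\|J_t\Delta_t\|^2\le9$. With (6.4) this gives $\sum_{t<t_1}\eta\|\mathbf r_t\|\le C\sqrt\gamma$.

Let $M=I-\eta J_*^TJ_*$. The iteration reads
$$\Delta_{t+1}=M\Delta_t-\eta J_*^T\big(\mathbf r_*+Q(\Delta_t)\big)-\eta(J_t-J_*)^T\mathbf r_t .$$
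We have $\|M\|\le1$ and $\|M^sJ_*^T\|\le(\eta(s+1))^{-1/2}$. Unrolling the recursion therefore gives $\|\Delta_{t_1}-M^{t_1}\xi\|\le C\sqrt\gamma$. Also
$$\|M^{t_1}\xi-\zeta\|\le\|P_W\xi\|+2e^{-\eta t_1/\gamma^2}\le C\gamma .$$
Hence $\|x_{t_1}-z\|\le D:=C\sqrt\gamma$.

**Step IV: geometric convergence.** Apply Lemma 6.1 from time $t_1$, with reference point $z$ and $b=C\gamma\ge\|\mathbf r(z)\|+D^2/2$. Let $t_2>t_1$ be the first time at which the misfit is at most $2b$. Part 1 gives $t_2\le C/(\eta\gamma)$. Part 2 gives $\|x_t-z\|\le C\sqrt\gamma$ for $t_1\le t\le t_2$.

From time $t_2$ on, (6.3) holds as long as the iterates remain in $\mathcal B(\theta_*+\zeta,2\mu)$. It bounds the remaining path length by $4b/\mu$. For small $c_2$ we have $C\sqrt\gamma+4b/\mu\le2\mu$, so the iterates never leave this ball. The whole run stays within distance $3$ of $\theta_*$.

In the original units, $t_2\le C\beta^2/(\gamma^3\alpha^2)$, and the misfit at time $t_2$ is at most $\rho_0$. Each later step multiplies the squared misfit by at most
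$$1-\frac{\gamma^2\alpha^2\mu^2}{4\beta^2}\le1-\frac{\gamma^3\alpha^2}{\beta^2}.$$
Since $\rho_N\ge\gamma^3\alpha^2/(2L)$, adding the step count of Theorem 2.1 gives the stated $\tau_0$.

Finally, apply part 3 of Lemma 6.1 at scale $\ell$ with reference point $\theta_*$, $D=2$ and $b=3$. It bounds the length of the first $t_2$ steps, in the original units, by
$$C\ell\Big(\gamma^{-1/2}+\log\frac{2\beta}{L\ell}\Big)\le C\Lambda\sqrt{\rho_0/L}.$$
The last perturbation and the steps after $t_2$ add at most $3\ell$. ∎

### 6.4 Low-rank regression proofs

Put $G_i=(X_i+X_i^T)/\sqrt{2d}$ and $G_u=\sum_iu_iG_i$. Identify $\mathbb R^{d\times r}$ with $\mathbb R^p$. Then
$$\langle u,f(\Theta)\rangle=\tfrac12\langle\Theta,G_u\Theta\rangle,\qquad J(\Theta)^Tu=G_u\Theta,\qquad S_u=I_r\otimes G_u .$$

#### 6.4.1 Key lemmas

The next three lemmas are proved in Appendix A. All of them assume $n\le(1-\epsilon)p$.

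**Lemma 6.2 (Curvature).** Let $0<t\le c\epsilon^3$ and $r\le ct^2d/\log(1/t)$. With probability at least $1-3e^{-p}$, the following hold for all $\Theta$ and all unit $u$:

1. $\|S_u\|\le L:=C\sqrt r$, where $C\geq 1$.
2. $|\operatorname{tr}(\Pi(\Theta)S_u)|\le Ctp$.
3. $\Pi(\Theta)S_u\Pi(\Theta)$ has at least $\epsilon^2p/300$ eigenvalues that are at most $-\epsilon^2/100$.

Let $\mathcal E$ be the event in part 1. On $\mathcal E$ we have $\|J(\Theta)\|\le L\|\Theta\|_F$ and $\|f(\Theta)\|\le\frac L2\|\Theta\|_F^2$. In the next two lemmas, $r$ and $\omega\in(0,1)$ are fixed and $d\ge d_0(r,\omega)$. Their conclusions hold on $\mathcal E$ outside an event of probability $e^{-p}$.

**Lemma 6.3 (Small rank cannot fit).** Fix $y\ne0$ and an integer $j\ge0$ with $jd\le n-\omega p$. There is $s=s(r,\omega)\in(0,1]$ such that every $\Theta$ of rank at most $j$ obeys $\|P_{y^\perp}f(\Theta)\|\ge s\|\Theta\|_F^2$.

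**Lemma 6.4 (Bulk spectrum).** Fix $1\le k\le r$ with $kd\ge n-\omega p$. For every $\Theta$, at most $5\omega p$ singular values of $J(\Theta)$ are smaller than $\omega\sigma_k(\Theta)/16$.

#### 6.4.2 Proof of Theorem 3.1

Apply Lemma 6.2 with $t=c\epsilon^3$. Its hypothesis follows from $r\le c\epsilon^7d$. Part (c) is immediate, since $S_u$ does not depend on $\Theta$. Part (a) follows because the Hessian and $S_{\mathbf r}$ define the same quadratic form on $\ker J$.

For (b), we first rule out escape to infinity. The map $(X_1,\dots,X_n,\Theta)\mapsto f(\Theta)$ is a submersion on $\{\Theta\ne0\}$. By parametric transversality, almost surely $J(\Theta)$ has rank $n$ at every nonzero $\Theta$ with $f(\Theta)=0$. By compactness, there is $c_0>0$ such that $\max\{\|f\|,\sigma_{\min}(J)\}>c_0$ on the unit sphere.

Let $\rho$ be the largest misfit on $\mathcal B(0,R_0)$. Choose $R_1\ge\max\{R_0,1/c_0\}$ with $c_0R_1^2\ge\rho+\|y\|$. By homogeneity, $\sigma_{\min}(J(\Theta))\ge1$ whenever $\|\Theta\|_F\ge R_1$ and the misfit is at most $\rho$.

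Choose $\eta_0$ so that $\eta_0\|\nabla\mathcal L\|\le1$ and $\eta_0\|\nabla^2\mathcal L\|\le1/2$ on $\mathcal B(0,R_1+2\rho+2)$. By (6.3) with $\mu=1$, the steps that start outside $\mathcal B(0,R_1)$ have total length at most $2\rho$. By induction, (6.1) holds at every step and the iterates stay in $\mathcal B(0,R_1+2\rho+1)$.

A bounded gradient sequence of a real analytic function that satisfies (6.1) converges to a critical point [24]. By (a), a limit with positive loss is a strict saddle. The gradient map is a local diffeomorphism on the ball containing the iterates. Hence the initializations that converge to strict saddles form a null set, by the center-stable manifold argument of [15]. ∎

#### 6.4.3 Proof of Theorem 3.2

Take $L,\kappa$ as in Theorem 3.1(c), and set $\rho_0=(1+LA/2)\|y\|$ and $\beta=L(\sqrt{A\|y\|}+R)$. Use the noise level $\nu'=\nu/(2+A)$. The expected squared norms of all perturbations then sum to at most $2\nu'\rho_0/L\le\nu\|y\|$. For large $d$, Lemma 6.2 with $t=c\min\{\epsilon^3,\gamma\}$ gives Assumptions 1, 2 and 3(a).

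To verify Assumption 3(b), put $\omega=\gamma^2/5$. We may assume $n>5\omega p$, since otherwise there is nothing to prove. Let $j$ be the largest integer with $jd\le n-\omega p$, and put $k=j+1\le r$. Let $s$ be given by Lemma 6.3.

Suppose $\Theta$ has misfit at most $s\|y\|/(4L)$. Then $\|f(\Theta)\|\ge\|y\|/2$, so $\|\Theta\|_F^2\ge\|y\|/L$. Hence $\hat\Theta=\Theta/\|\Theta\|_F$ obeys $\|P_{y^\perp}f(\hat\Theta)\|\le s/4$.

Let $x\le1$ be the Frobenius distance from $\hat\Theta$ to its best rank-$j$ approximation. Applying Lemma 6.3 to that approximation gives $s(1-x^2)\le s/4+Lx$, so $x\ge s/(4L)$. Since $x\le\sqrt r\,\sigma_k(\hat\Theta)$,
$$\sigma_k(\Theta)\ge\frac{s}{4L\sqrt r}\sqrt{\frac{\|y\|}{L}} .$$
Lemma 6.4 now gives Assumption 3(b) with $\alpha=\sqrt{\|y\|}/C_*$.

The numbers $\alpha,\beta,R,\sqrt{\rho_0}$ all equal $\sqrt{\|y\|}$ times constants that depend only on $r,\epsilon,\nu,A$. So $N$ and $\tau_0$ are at most $C_*$. Before time $\tau_0$, the misfit is at most $2\beta R\le C_*\|y\|$. Theorem 2.2 thus gives the stated rate and a path length of at most $C_*\sqrt{\|y\|}$.

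It remains to bound $\|\Theta^*-\Theta_0\|_F$ from below. The variable $\langle f(\Theta_0),y/\|y\|\rangle$ is a centered Gaussian with variance at most $A^2\|y\|^2/(2d)$. So the initial misfit is at least $\|y\|/2$, except with probability $e^{-d/(4A^2)}$. Since $\Theta_\infty\in\mathcal D$, also $\Theta^*\in\mathcal D$. Therefore
$$\|\Theta^*-\Theta_0\|_F\ge\frac{\|y\|}{2\beta}\ge\frac{\sqrt{\|y\|}}{C_*}.\qquad\blacksquare$$

#### 6.4.4 Proof of Theorem 3.3

If $n>dr$, the image of $f$ is a cone of Lebesgue measure zero. It therefore meets the sphere of radius $\|y\|$ in a set of surface measure zero. The law of this cone is rotation invariant, so it contains $y$ with probability zero. ∎

## A Proof of key lemmas for low-rank regression

### A.1 Covering the kernels

The kernel of $J(\Theta)$ is discontinuous in $\Theta$, so a net of parameters does not control it. We cover the kernels directly.

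**Lemma A.1.** Let $J(\theta)$ be an $n\times p$ matrix whose entries are linear in $\theta\in\mathbb R^p$, with $n\le p$. For $0<t\le1$, one can select at most $(C/t)^{3p}$ of the projectors onto $\ker J(\theta)$ so that every such projector is within Frobenius distance $t\sqrt p$ of a selected one.

*Proof.* It is equivalent to cover the projectors onto the row spaces. Each row space has a basis made of rows of $J(\theta)$. At the cost of a factor $2^n$, we may therefore fix a set of $k$ rows and consider only those $\theta$ for which they form such a basis.

Let $\psi(\theta)\ne0$ be the wedge product of these rows, and put $\hat\psi=\psi/\|\psi\|$. Suppose two row spaces have projectors $P,P'$ and principal angles $\phi_1,\dots,\phi_k$. Then
$$|\langle\hat\psi,\hat\psi'\rangle|=\prod_i\cos\phi_i\le\exp\Big(-\frac12\sum_i\sin^2\phi_i\Big)=\exp\Big(-\frac14\|P-P'\|_F^2\Big).$$

Put $q=\lceil C/t^3\rceil$. The coordinates of $\psi(\theta)^{\otimes q}$ are polynomials of degree at most $qp$ in $p$ variables. These vectors therefore span a space of dimension at most
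$$D=\binom{qp+p}{p}\le\big(e(q+1)\big)^p .$$

Suppose $D+1$ of the projectors were pairwise more than $t\sqrt p$ apart. The Gram matrix of the corresponding vectors $\hat\psi^{\otimes q}$ has unit diagonal. Its off-diagonal entries have absolute row sums at most $De^{-qt^2p/4}$, which is less than $1$ for large $C$. This matrix is then invertible, contradicting the dimension bound. So a maximal separated set has at most $D$ elements, and it is a cover. Finally, $2^nD\le(C/t)^{3p}$. ∎

### A.2 Proof of Lemma 6.2

For a unit vector $u$, the matrix $G_u$ has the law of $G=(X+X^T)/\sqrt{2d}$. This is a $\sqrt{2/d}$-Lipschitz function of a standard Gaussian matrix $X$, with $\mathbb E\|G\|\le2$ and $\mathbb E\|G\|_F^2=d+1$. By (F1) and a $\frac12$-net of the sphere, except with probability $2e^{-p}$ all unit $u$ obey
$$\|S_u\|\le C\sqrt r,\qquad \|S_u\|_F\le C\sqrt p. \tag{A.1}$$
This proves part 1. Note that the hypotheses make $t^2d$ larger than any prescribed absolute constant.

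**One projector.** Write $\hat G=I_r\otimes G$, and fix a projector $P$ on $\mathbb R^p$ of rank at least $\epsilon p$. Let $\mathcal A_P$ be the set of symmetric matrices $G$ with
$$\|G\|\le3,\qquad |\operatorname{tr}(P\hat G)|\le tp,\qquad \|P\hat GP\|_F^2\ge\epsilon^2p/4 .$$
We claim that $\mathbb P(G\in\mathcal A_P)\ge1/2$. The first condition fails with probability at most $e^{-d/4}$.

Split $P$ into $d\times d$ blocks $P_{ij}$. Then $\operatorname{tr}(P\hat G)=\langle G,\sum_iP_{ii}\rangle$ is centered with variance at most $2r^2$. So the second condition fails with probability at most $2/(td)^2$.

For the third condition, the identity $\mathbb E[GMG]=(\operatorname{tr}(M)I+M^T)/d$ gives
$$\mathbb E\|P\hat GP\|_F^2=\frac1d\sum_{i,j}\Big[(\operatorname{tr}P_{ij})^2+\operatorname{tr}(P_{ij}^2)\Big]\ge\frac1d\Big[\frac{(\operatorname{tr}P)^2}{r}-\|P\|_F^2\Big]\ge\epsilon^2p-r\ge\frac{\epsilon^2p}2 .$$
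By (F1), $\|P\hat GP\|_F$ has variance at most $2r/d\le2$. So the third condition fails with probability at most $C/(\epsilon^2p)$. This proves the claim. By (F1),
$$\mathbb P\big(\operatorname{dist}_F(G,\mathcal A_P)>t\sqrt d\big)\le e^{-t^2d^2/4}. \tag{A.2}$$

**All projectors.** Take a $t$-net of the unit sphere of $\mathbb R^n$ with at most $(3/t)^n$ points. For $w$ in the net, put $J_w(\Theta)=(I-ww^T)J(\Theta)$. This family depends only on $\{G_v:v\perp w\}$, so it is independent of $G_w$. Its kernel contains $\ker J(\Theta)$ with codimension at most one.

Condition on the family $J_w$, and let $\mathcal P_w$ be the cover given by Lemma A.1. Its members have rank at least $\epsilon p$. Apply (A.2) to $G_w$ and each $P\in\mathcal P_w$. A union bound over $w$ and $P$ shows that, except with probability
$$(C/t)^{4p}e^{-t^2d^2/4}\le e^{-p},$$
each $G_w$ is within $t\sqrt d$ of $\mathcal A_P$ for every $P\in\mathcal P_w$.

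Now take any $\Theta$ and any unit $u$, and write $\Pi=\Pi(\Theta)$. Choose $w$ in the net with $\|u-w\|\le t$. Choose $P\in\mathcal P_w$ with $\|\Pi-P\|_F\le1+t\sqrt p\le2t\sqrt p$. Choose $G\in\mathcal A_P$ with $\|G_w-G\|_F\le t\sqrt d$. Put $B=P\hat GP$. By (A.1),
$$\|\Pi S_u\Pi-B\|_F\le\|S_u-\hat G\|_F+2\|G\|\,\|\Pi-P\|_F\le Ct\sqrt p. \tag{A.3}$$
Together with $|\operatorname{tr}B|\le tp$, this proves part 2.

Since $\|B\|\le3$ and $\|B\|_F^2\ge\epsilon^2p/4$, the absolute values of the eigenvalues of $B$ sum to at least $\epsilon^2p/12$. By the trace bound, the negative eigenvalues account for at least $\epsilon^2p/25$ of this sum. Hence at least $\epsilon^2p/150$ eigenvalues of $B$ are at most $-\epsilon^2/50$.

By (F4) and (A.3), at most $Ct^2p/\epsilon^4\le\epsilon^2p/300$ of these move by more than $\epsilon^2/100$ when $B$ is replaced by $\Pi S_u\Pi$. This proves part 3. ∎

### A.3 Proof of Lemma 6.3

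The case $j=0$ is trivial. Since $f$ is homogeneous and depends only on $\Theta\Theta^T$, it suffices to treat $\Theta\in\mathbb R^{d\times j}$ with $\|\Theta\|_F=1$.

For one such $\Theta$, the entries of $f(\Theta)$ are independent centered Gaussians with variance $\|\Theta\Theta^T\|_F^2/(2d)\ge1/(2p)$. Bounding the density by its maximum gives
$$\mathbb P\big(\|P_{y^\perp}f(\Theta)\|\le2s\big)\le\Big(Cs\sqrt{\tfrac p{n-1}}\Big)^{n-1}\le C^ps^{n-1}.$$
Take an $(s/L)$-net of the sphere with at most $(3L/s)^{jd}$ points. The union bound over this net is at most
$$(CL)^ps^{n-1-jd}\le(CL)^ps^{\omega p/2},$$
which is at most $e^{-p}$ for small $s=s(r,\omega)$. On $\mathcal E$ the map $f$ is $L$-Lipschitz on the unit ball. So the lower bound $2s$ on the net gives the lower bound $s$ on the sphere. ∎

### A.4 Proof of Lemma 6.4

We may assume $n>5\omega p$. Fix $O\in\mathbb R^{d\times k}$ with orthonormal columns. In orthonormal coordinates, the map $u\mapsto(I-OO^T)G_uO$ is a $k(d-k)\times n$ matrix with independent $\mathcal N(0,1/d)$ entries. For large $d$, it has a submatrix $Z$ with
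$$n_1=\lceil n-2\omega p\rceil\ \text{ rows}\qquad\text{and}\qquad n_2=n_1-\lceil\omega p\rceil\ge n-4\omega p\ \text{ columns}.$$

Since $\sqrt{n_1}-\sqrt{n_2}\ge\omega\sqrt d/2$, (F3) gives $\sigma_{\min}(Z)\ge\omega/4$ with probability at least $1/2$. By (F1), $Z$ is within Frobenius distance $\frac\omega8\sqrt{\omega p}$ of a matrix with this property, except with probability $e^{-\omega^3dp/128}$. By (F4), at most $\omega p$ singular values of $Z$ are then below $\omega/8$. So the map $u\mapsto G_uO$ has at least $n-5\omega p$ singular values that are at least $\omega/8$.

The matrices $O$ have an $\frac{\omega}{16L}$-net in Frobenius norm with at most $(CL\sqrt r/\omega)^p$ points. For $d\ge d_0(r,\omega)$, the union bound over this net is at most $e^{-p}$. On $\mathcal E$, the conclusion extends to every $O$, with $\omega/16$ in place of $\omega/8$.

Finally, let $O$ hold the top $k$ left singular vectors of $\Theta$. Then
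$$\|J(\Theta)^Tu\|=\|G_u\Theta\|_F\ge\sigma_k(\Theta)\|G_uO\|_F$$
for all $u$, which proves the lemma. ∎
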